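# A Classification of Bayesian Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rule is Bayesian stable if its posterior is usually close to a prior. Several definitions of this kind are known to have the same learning power as pure or approximate differential privacy. We classify the definitions arising from every quasi-convex, lower semicontinuous dissimilarity that obeys data processing, at every rate. When the failure probability is subexponential, there are exactly four distribution-dependent notions: a degenerate one, pure privacy, approximate privacy, and unrestricted PAC learning. Three numbers, computed from Bernoulli distributions alone, decide which one occurs. We also classify the distribution-independent definitions, none of which captures approximate privacy. For superexponentially small failure probabilities no finite classification exists: KL-stability alone yields a continuum of inequivalent notions strictly between pure and approximate privacy.

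## 1 Introduction

Many guarantees in learning theory say that the output of a learning rule depends little on its training sample. Moran, Schefler and Shafer [MSS23] observed that these guarantees often compare the posterior $A(S)$ with a prior $P$:

$$\Pr_{S\sim D^m}\big[d(A(S),P)\le f(m)\big]\ge 1-\beta(m).\tag{1}$$

They call such definitions *Bayesian* and divide them into two families.

- In a **distribution-independent (DI)** definition, one prior serves all populations $D$.
- In a **distribution-dependent (DD)** definition, each population has its own prior.

Two definitions are *weakly equivalent* if the same hypothesis classes have stable PAC learners under both. For several choices of $d$, [MSS23] proved that DI stability is weakly equivalent to pure differential privacy (DP). They also collected results identifying several DD definitions with approximate DP, and proposed a systematic taxonomy as the larger goal.

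Those results concern particular dissimilarities. A taxonomy should say which notions of learnability (1) can express at all, and where any new definition belongs. We give one.

### 1.1 Our Contribution

We allow any $d$ that obeys data processing, is jointly quasi-convex, and is lower semicontinuous. This includes all $f$-divergences, the Rényi divergences, and one-way and two-way $(\varepsilon,\delta)$-indistinguishability. The bound $f(m)$ is arbitrary, and $d$ may itself depend on $m$.

**Theorem (Informal Version of Theorems 2.1 and 2.2).** *Every DD definition with $\beta(m)=e^{-o(m)}$ learns exactly one of four families: the classes contained in a pair $\{h,1-h\}$, the pure DP learnable classes, the approximate DP learnable classes, or all PAC learnable classes. Every DI definition learns exactly the classes of size at most some fixed $k$, the pure DP learnable classes, or all PAC learnable classes. In both cases, the values of $d$ on Bernoulli distributions determine the answer.*

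Table 1 gives examples. Its first row recovers the Rényi equivalences of [MSS23]. Other rows show that a distribution-dependent prior need not lead to approximate DP. In particular, two-way perfect generalization changes from approximate to pure DP at $\delta=e^{-\Theta(\sqrt m)}$.

**Table 1.** Learning power when any $\beta=o(1)$ is allowed. Here $Q=A(S)$.

| Requirement | Rate | DD | DI |
|---|---|---|---|
| Rényi divergence of order $\ge1$ at most $f$ | $f\to\infty$ | approximate DP | pure DP |
| $\mathrm{KL}(Q\Vert P)\le b$ | constant $b>0$ | approximate DP | size $\le e^b$ |
| $\mathrm{KL}(Q\Vert P)\le f$ | $f\to0$, $mf\to\infty$ | approximate DP | size 1 |
| $\mathrm{KL}(Q\Vert P)\le f$ | $f=O(1/m)$ | $\{h,1-h\}$ | size 1 |
| $\mathrm{KL}(P\Vert Q)\le f$ | $f\to\infty$ | PAC | PAC |
| $\mathrm{KL}(Q\Vert P)+\mathrm{KL}(P\Vert Q)\le f$ | $f\to\infty$ | pure DP | pure DP |
| $Q\approx_{1,\delta}P$ | $\delta\to0$, $\ln(1/\delta)=o(\sqrt m)$ | approximate DP | size 1 |
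| $Q\approx_{1,\delta}P$ | $0\le\delta\le e^{-\Omega(\sqrt m)}$ | pure DP | size 1 |

Our second contribution shows that some restriction on $\beta$ is necessary. In the DI setting, [MSS23] proved that $\beta$ can be taken to be zero. In the DD setting, lowering $\beta$ creates new notions of learnability.

**Theorem (Informal Version of Theorem 2.3).** *Consider DD KL-stability with divergence $o(m)$ and $\beta(m)=\exp(-m^c)$. For $0<c<2$ it is weakly equivalent to approximate DP. The real numbers $c\ge2$ give pairwise inequivalent notions, all strictly between pure and approximate DP.*

**Remark 1.1 (Scope).** We study binary classification on countable domains and disregard computation. As in the two main theorems of [MSS23], stability is required on realizable populations. This convention matters for Theorem 2.3. Theorem 2.2 and the three nondegenerate cases of Theorem 2.1 also hold if stability is required on all populations, because the rules we construct for them are stable on all populations.

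### 1.2 Related Works

The closest work is [MSS23]. Its DI equivalence uses the characterization of pure DP by the fractional clique dimension [AMSY23], which follows earlier characterizations in [BNS13, FX15]. Approximate DP is characterized by the Littlestone dimension [ALMM19, BLM20]. Individual DD definitions were connected to it in [LM20, PNG22, MM22, KKMV23].

Perfect generalization was introduced in [CLN+16], where finite classes were shown to be learnable under it. Bun et al. [BGH+23] related it to approximate DP at inverse-polynomial $\delta$. Recent bounds on private sample complexity [MY26, ST26] concern quantitative questions, which we do not address.

Several of our tools have precedents. Post-processing and convexity were proposed as axioms for privacy in [KL10], and binary tests are central to the treatment of privacy in [DRS22]. Interpolation between populations appears in lower bounds for replicability [ILPS22, CMY23]. Lemma A.4 combines the random contests of [BLM20] with an idea from the irreducibility method of [GGKM21]. The minimax step in Lemma A.6 follows [FX15]. The randomized hypotheses in Appendix C extend the private learning of point functions [BBKN14].

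## 2 Technical Overview

We describe a definition by the set $\mathcal R_m$ of (posterior, prior) pairs that it accepts at sample size $m$. We call this set a *tolerance*; see Definition 3.3. Its Bernoulli part is

$$B_m=\{(q,p)\in[0,1]^2:(\mathrm{Ber}(q),\mathrm{Ber}(p))\in\mathcal R_m\}.$$

A *move* replaces $x\in[0,1]$ by a number $y$ such that $(x,y)\in B_m$ or $(y,x)\in B_m$. Define:

- $\sigma_m=\max\{q:(q,0)\in B_m\}$, the largest posterior probability allowed on an event of prior probability zero;
- $s_m=\max\{|q-p|:(q,p)\in B_m\}$, the length of the longest move;
- $T_m\in\mathbb N\cup\{\infty\}$, the least number of moves from $0$ to $1$.

Throughout, $\beta(m)\to0$.

### 2.1 Classification of DD Definitions

**Theorem 2.1 (DD Classification).** *Let $(\mathcal R_m)$ be any sequence of tolerances, and assume that*

$$n_m:=\sqrt{m/\ln(1/\beta(m))}\to\infty.$$

*Exactly one of the following cases holds. In each case, $H$ has a DD stable PAC learner if and only if it has the stated property.*

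1. *$\sigma_m\to1$: $H$ has finite VC dimension.*
2. *$\sigma_m\not\to1$ and $T_m/n_m\to0$: $H$ has finite Littlestone dimension.*
3. *$T_m/n_m\not\to0$ and $s_mn_m\to\infty$: $H$ has finite fractional clique dimension.*
4. *$s_mn_m\not\to\infty$: $H\subseteq\{h,1-h\}$ for some $h$.*

*If the definition permits any $\beta=o(1)$, the same statement holds with $n_m=\sqrt m$.*

#### 2.1.1 Proof Idea for Theorem 2.1

**Lower bounds.** Two populations at Hellinger distance about $1/n_m$ share a sample on which the learner is stable for both. Their priors therefore differ by at most two moves on every event. We follow a path from a point mass to a heavily diluted copy of an arbitrary population. The dilution makes the number of moves an arbitrarily small multiple of $n_m$. If so few moves cannot lead from $0$ to $1/2$, then the prior of the point mass already gives uniformly positive weight to accurate hypotheses. This implies pure DP learnability.

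**Upper bounds.** We estimate the output frequencies of a globally stable learner to within $O(1/n_m)$. We turn frequencies into probabilities through a function that follows a fastest sequence of moves from $0$ to $1$. The posterior and prior then decompose into accepted Bernoulli pairs.

Case 3 requires more, since the tolerance may demand a likelihood ratio uniformly close to one. There we replace each frequent hypothesis by a randomized approximation with bounded density relative to a fixed prior.

### 2.2 Classification of DI Definitions

Let

$$\rho_m(\gamma)=\min\{p:(q,p)\in B_m\text{ for some }q\ge1-\gamma\},\qquad \rho=\sup_{0<\gamma<1}\limsup_{m}\rho_m(\gamma).$$

**Theorem 2.2 (DI Classification).** *Let $(\mathcal R_m)$ be any sequence of tolerances. Exactly one of the following cases holds. In each case, $H$ has a DI stable PAC learner if and only if it has the stated property.*

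1. *$\sigma_m\to1$: $H$ has finite VC dimension.*
2. *$\sigma_m\not\to1$ and $\rho=0$: $H$ has finite fractional clique dimension.*
3. *$\rho>0$: $|H|\le1/\rho$.*

*The answer is the same for every $\beta=o(1)$, including $\beta\equiv0$.*

### 2.3 A Continuum Between Pure and Approximate DP

Call $H$ *$(f,\beta)$-learnable* if it has a PAC learner satisfying the DD version of (1) with $d=\mathrm{KL}$. Put

$$\lambda(m)=\frac{\ln(1/\beta(m))}{m}\in[0,\infty],$$

with the convention $\lambda^0=1$.

**Theorem 2.3 (A Continuum of Notions).** *There are classes $H_\kappa$, $0\le\kappa\le1$, each of Littlestone dimension at most $3$ and none pure DP learnable, such that the following holds for every finite-valued $f\to\infty$ and every $\beta\to0$.*

1. *Every pure DP learnable class is $(f,\beta)$-learnable. Every $(f,\beta)$-learnable class has finite Littlestone dimension, and the converse holds if $\lambda=o(f)$.*
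2. *$H_\kappa$ is $(f,\beta)$-learnable if and only if $\lambda^\kappa=o(f)$.*

For $\beta=\exp(-m^c)$, the class $H_\kappa$ is thus learnable with some $f=o(m)$ exactly when $\kappa(c-1)<1$. This gives the informal statement. The classes $H_0$ and $H_1$ show that $\beta\equiv0$ also lies strictly between pure and approximate DP.

Theorem 2.1 gives four notions whenever $\lambda\to0$. In contrast, whenever $\lambda$ is finite and tends to infinity, the bounds $f=\lambda^\theta$ with $0<\theta\le1$ give pairwise inequivalent notions. We do not classify general DD tolerances when $\lambda\not\to0$.

#### 2.3.1 Proof Idea for Theorem 2.3

A concept is indexed by an axis-parallel line in $\mathbb F_q^N$. The difficult samples reveal a point $a$ on this line but not its direction. A prior that knows any one coordinate of $a$ permits accurate learning at constant KL cost, so the learner chooses a coordinate at random.

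The target determines all coordinates but one. The remaining coordinate is chosen with probability $1/N$, and describing it at confidence $1-\beta$ costs about $\min(\ln q,\lambda)$. The total cost is about $\min(\ln q,\lambda)/N$. An expansion estimate and the chain rule give a matching lower bound when $\ln q\approx\lambda$. Taking $N\approx(\ln q)^{1-\kappa}$ for every prime $q$ makes the worst cost $\lambda^\kappa$.

## 3 Preliminaries

### 3.1 Learning Theory

Let $X$ be a nonempty countable set and let $\emptyset\ne H\subseteq\{0,1\}^X$. A learning rule maps samples to distributions on $\{0,1\}^X$. We write $L_D$ for the population 0-1 loss, and call $D$ *realizable* if $\inf_{h\in H}L_D(h)=0$. A *PAC learner* has expected loss tending to zero uniformly over realizable populations. We write $\mathrm{LD}$ for the Littlestone dimension, with $\mathrm{LD}(\emptyset)=-1$. Logarithms are natural.

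Passing to the closure of $H$ in the product topology changes none of the properties under study. We may therefore assume that every realizable population has a target $h^*\in H$ of loss zero.

### 3.2 Differential Privacy

We write $Q\approx_{\varepsilon,\delta}P$ if $Q(E)\le e^\varepsilon P(E)+\delta$ and $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. A rule is $(\varepsilon,\delta)$-DP if its posteriors on samples differing in one example satisfy this relation. Pure DP means $\delta=0$, and approximate DP allows negligible $\delta$.

**Fact 3.1** ([BNS13, AMSY23]; see also [MSS23]). *The following are equivalent.*

- *(a) $H$ is pure DP learnable, or equivalently has finite fractional clique dimension.*
- *(b) There are a prior $\mu$ and a polynomial $F$ such that $h\sim\mu$ is consistent with any given realizable sample of size $k$ with probability at least $1/F(k)$.*
- *(c) For every $\alpha>0$ there are a prior $\mu$ and $\eta>0$ such that $\mu\{L_D\le\alpha\}\ge\eta$ for all realizable $D$.*

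**Fact 3.2** ([ALMM19, BLM20]). *$H$ is approximate DP learnable if and only if $\mathrm{LD}(H)<\infty$. Moreover:*

- *(a) There is a constant $c_0>0$ such that $\mathrm{LD}(H)<\infty$ whenever some $(0.1,c_0/(n^2\ln n))$-DP rule on $n$ examples has loss at most $1/16$ with probability at least $15/16$ on every realizable population.*
- *(b) ([BLM20, Theorem 17 and its proof].) Given $\alpha,\eta,\delta$, any rule $G$ on $m$ examples can be converted into a $(0.1,\delta)$-DP rule on $O_{m,\alpha,\eta}(\ln(1/\delta))$ examples with the following guarantee. On every realizable population where $G$ outputs some fixed hypothesis of loss at most $\alpha$ with probability at least $\eta$, the new rule has loss at most $2\alpha$ with probability at least $0.99$.*

### 3.3 Definitions of Stability

**Definition 3.3 (Tolerance).** A tolerance $\mathcal R$ is a family of pairs $(Q,P)$, where $Q$ and $P$ are distributions on a common standard Borel space. It contains all pairs $(P,P)$ and satisfies:

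1. *Data processing.* If $(Q,P)\in\mathcal R$, then $(KQ,KP)\in\mathcal R$ for every Markov kernel $K$.
2. *Convexity.* The pairs in $\mathcal R$ on any given space form a convex set.
3. *Closedness.* The Bernoulli part $B$ is closed.

If $d$ vanishes on equal distributions and has the properties listed in Section 1.1, then $\{d\le f\}$ is a tolerance for each $f\ge0$. For Rényi divergences these properties are proved in [vEH14].

**Definition 3.4 (Bayesian Stability).** A rule $A$ is *DD stable* if for every $m$ and every realizable $D$ there is a prior $P_D$ with

$$\Pr_{S\sim D^m}[(A(S),P_D)\in\mathcal R_m]\ge1-\beta(m).$$

It is *DI stable* if the prior can be chosen independently of $D$.

We allow priors to depend on $m$. For the Rényi definitions of [MSS23] this changes nothing, since mixing the priors with weights proportional to $m^{-2}$ adds $O(\ln m)$ to the divergence.

To prove learnability, it suffices to construct, for every small $\alpha>0$ and all sufficiently large $m$, a stable rule of expected loss $O(\alpha)$. One then lets $\alpha$ decrease slowly with $m$ and uses a constant rule for the initial sample sizes.

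The set $B$ is compact and convex, contains the diagonal, and is invariant under $(q,p)\mapsto(1-q,1-p)$. If $(Q,P)\in\mathcal R$, then $(Q(E),P(E))\in B$ for every event $E$.

**Lemma 3.5.** *Let $\mathcal R$ be a tolerance with parameters $s$ and $T$.*

- *(a) If numbers arbitrarily close to $0$ can reach $[1/2,1]$ in at most $j$ moves, then $T\le2j$.*
- *(b) If $Q\ll P$ and $|dQ/dP-1|\le s$, then $(Q,P)\in\mathcal R$.*

*Proof.* (a) By compactness, $j$ moves lead from $0$ to some $y\ge1/2$. Multiplying the sequence by $1/(2y)$ gives a sequence of moves from $0$ to $1/2$. Its reflection, traversed backwards, continues to $1$.

(b) Assume $s>0$ and take $(q,p)\in B$ with $q-p=s$. Averaging with $(1-p,1-p)$ gives $((1+s)/2,1/2)\in B$. Put $u=dQ/dP-1$. The kernel that sends $1$ to $(1+u/s)P$ and $0$ to $(1-u/s)P$ maps this Bernoulli pair to $(Q,P)$. ∎

## A Proof of Theorem 2.1 (DD Classification)

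We first derive the theorem from the lemmas below.

*Proof of Theorem 2.1.* We have $s_m\ge1/T_m$, and $\sigma_m\ge1/2$ implies $T_m\le2$. Hence

$$\sigma_m\to1\ \Longrightarrow\ T_m/n_m\to0\ \Longrightarrow\ s_mn_m\to\infty,$$

so the four cases are exclusive and exhaustive.

In case 1, finite VC dimension is necessary for any PAC learner. For sufficiency, output an empirical risk minimizer with probability $\sigma_m$ and a fixed $h_0$ otherwise. With prior $\delta_{h_0}$, the resulting pair is an image of $(\mathrm{Ber}(\sigma_m),\mathrm{Ber}(0))$ under a kernel.

Case 2 follows from Lemmas A.3 and A.5. Case 3 follows from Lemmas A.2(a) and A.6.

In case 4, necessity is Lemma A.2(b). Conversely, if $H\subseteq\{h,1-h\}$, then one example identifies the target. Output the target, and use the point mass on it as the prior.

Finally, suppose any $\beta=o(1)$ is permitted. Increasing $\beta$ preserves stability, so we may assume $\beta\ge1/m$. Every such $\beta$ eventually satisfies $n_m\le\sqrt m$, and $\beta$ can be chosen so that $\sqrt m/n_m$ diverges as slowly as desired. Since the four families are nested, their union over $\beta$ is the family obtained by putting $n_m=\sqrt m$. ∎

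### A.1 Paths Between Populations

Let $A$ be a DD stable PAC learner, and fix its priors.

**Lemma A.1.** *Fix $\alpha,\theta\in(0,1]$. The following holds for all sufficiently large $m$. If an example $z$ and a population $D$ are consistent with a common concept, then $P_{\delta_z}\{L_D\le\alpha\}$ can reach $[3/4,1]$ in at most $5\theta n_m$ moves.*

*Proof.* Put $E=\{L_D\le\alpha\}$ and $D_u=\cos^2(u)\delta_z+\sin^2(u)D$ for $0\le u\le\theta$. These populations are realizable. By Cauchy–Schwarz,

$$\sum_y\sqrt{D_u(y)D_{u'}(y)}\ge\cos(u-u')\ge e^{-(u-u')^2}.$$

If $|u-u'|\le1/(2n_m)$ and $0<\beta<1/16$, a second application gives

$$\sum_S\min\{D_u^m(S),D_{u'}^m(S)\}\ge\frac12\Big(\sum_S\sqrt{D_u^m(S)D_{u'}^m(S)}\Big)^2\ge\frac{\sqrt\beta}{2}>2\beta.$$

If every sample violated stability for one of the two priors, the left side would be at most $2\beta$. So some $A(S)$ is accepted with both priors, and two moves join $P_{D_u}(E)$ to $P_{D_{u'}}(E)$. Consequently $2\lceil2\theta n_m\rceil$ moves join $P_{\delta_z}(E)$ to $P_{D_\theta}(E)$.

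We have $L_{D_\theta}\ge\sin^2(\theta)L_D$. For large $m$, uniformly in $z$ and $D$, Markov's inequality therefore gives a sample with $(A(S),P_{D_\theta})\in\mathcal R_m$ and $A(S)(E)\ge3/4$. This supplies one more move. The total is at most $4\theta n_m+3\le5\theta n_m$. ∎

**Lemma A.2.** *(a) If $T_m/n_m\not\to0$, then $H$ is pure DP learnable. (b) If $s_mn_m\not\to\infty$, then $H\subseteq\{h,1-h\}$ for some $h$.*

*Proof.* (a) Choose $c\in(0,1]$ such that $T_m\ge cn_m$ infinitely often. Given $\alpha$, apply Lemma A.1 with $\theta=c/11$ and one such sufficiently large $m$. Since $10\theta n_m<T_m$, Lemma 3.5(a) gives $\eta>0$ such that $P_{\delta_z}\{L_D\le\alpha\}\ge\eta$ for all compatible $z$ and $D$. Fix $x_0\in X$, and average the priors $P_{\delta_{(x_0,y)}}$ over the realizable labels $y$. This average satisfies Fact 3.1(c) with $\eta/2$.

(b) Choose $C\ge1$ such that $s_mn_m\le C$ infinitely often. Take $\theta=1/(40C)$, $\alpha=1/2$, and one such sufficiently large $m$. The moves in Lemma A.1 have total length at most $1/8$, so $P_{\delta_z}\{L_D\le1/2\}\ge5/8$.

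Suppose two concepts agree at $x_0$ and disagree at $x_1$. Let $z$ be $x_0$ with their common label, and take $D=\delta_{(x_1,0)}$ and $D=\delta_{(x_1,1)}$ in turn. We obtain two disjoint events of probability at least $5/8$, a contradiction. Hence distinct concepts disagree everywhere. ∎

### A.2 Stability with $\sigma_m\not\to1$ $\Longrightarrow$ Finite Littlestone Dimension

**Lemma A.3.** *For any $\beta=o(1)$, if $\sigma_m\not\to1$ and $H$ has a DD stable PAC learner $A$, then $\mathrm{LD}(H)<\infty$.*

*Proof.* Choose $\gamma>0$ such that $\sigma_m<1-2\gamma$ infinitely often. Put $E_D=\{L_D\le1/32\}$. Call $S$ *good* if $(A(S),P_D)\in\mathcal R_m$ and $A(S)(E_D)\ge1-\gamma$. Fix one of these values of $m$, large enough that $S$ is good with probability at least $1/2$ for every realizable $D$. By compactness, $\eta:=\rho_m(2\gamma)/2$ is positive.

Let $q_S$ and $p$ be densities of the countably many posteriors and of $P_D$ with respect to a common measure. The event $\{q_S>p/\eta\}$ has prior probability at most $\eta$. For good $S$, its posterior probability is therefore less than $1-2\gamma$.

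For good $S$, let $u_S$ be the restriction of $q_S$ to $E_D\cap\{q_S\le p/\eta\}$. Otherwise let $u_S=0$. Then $0\le u_S\le p/\eta$ and $\int\mathbb Eu_S\ge\gamma/2$. For independent $S,S'$, Cauchy–Schwarz gives

$$\mathbb E\int_{E_D}\min(q_S,q_{S'})\ge\eta\int_{p>0}\frac{(\mathbb Eu_S)^2}{p}\ge\frac{\eta\gamma^2}{4}.\tag{2}$$

The left side does not depend on the dominating measure.

We now apply correlated sampling [AS19]. Take densities with respect to a probability measure $\nu$ that dominates all posteriors and is independent of $D$. Draw a Poisson process of points $(h,y,t)$ with intensity $\nu\otimes dy\otimes dt$, where $y,t\ge0$. Let $h_S$ be the hypothesis of the point with least $t$ among those satisfying $y\le q_S(h)$.

The earliest point below $\max(q_S,q_{S'})$ is uniform in a region of measure at most $2$. If it also lies below the minimum, then $h_S=h_{S'}$. Thus (2) implies

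$$\Pr[h_S=h_{S'}\in E_D]\ge2c,\qquad c:=\eta\gamma^2/16.$$

Conditionally on the process, this probability is at most $\max_{g\in E_D}\Pr_S[h_S=g]$. So this maximum is at least $c$ with probability at least $c$.

Draw $k=\lceil5/c\rceil$ independent processes. Let $G$ choose one uniformly and output its $h_S$. For each realizable $D$, with probability at least $0.99$ over the processes, $G$ outputs some fixed member of $E_D$ with probability at least $c/k$. Apply Fact 3.2(b) to $G$. The resulting rule is private for every choice of the processes, and has loss at most $1/16$ with overall probability at least $0.98$. Its sample size is $O(\ln(1/\delta))$, so Fact 3.2(a) applies when $\delta$ is small enough. ∎

### A.3 Frequent Hypotheses

Call $g$ *$k$-realizable* if on every set of at most $k$ points it agrees with some member of $H$.

**Lemma A.4.** *Let $\mathrm{LD}(H)=d<\infty$, $\alpha\in(0,1)$ and $k\ge1$. There are $\eta>0$ and a rule $G$ on $m_0$ examples, with countably many possible outputs, that returns either a $k$-realizable hypothesis or $\bot$. For every realizable $D$, the probabilities $\pi(g)=\Pr[G=g]$, $g\ne\bot$, satisfy*

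$$\max_g\pi(g)\ge\eta,\qquad\text{and}\qquad L_D(g)>3\alpha\ \Longrightarrow\ \pi(g)\le\eta/4.$$

*Proof.* For $V\subseteq H$, let $g_V(x)$ be a label whose restriction of $V$ has the larger Littlestone dimension. If $V\ne\emptyset$, the class $V^x=\{h\in V:h(x)\ne g_V(x)\}$ has smaller dimension than $V$.

Define random subclasses, starting from $V_0=H$. To sample $V_{j+1}$, draw independent copies $V,V'$ of $V_j$ and choose one of the following operations uniformly. Return $\emptyset$ if the chosen operation does not apply.

1. Draw a fresh example $(x,y)$ and return $V^x$.
2. If $g_V$ is not $k$-realizable, choose $x$ uniformly from a fixed witness set of size at most $k$, and return $V^x$.
3. If $g_V\ne g_{V'}$, take the first $x$ on which they differ, and return $V^x$ or $(V')^x$ with equal probability.

Call $V$ *$j$-good* if $h^*\in V$ and $\mathrm{LD}(V)\le d-j$. Call $g$ *suitable* if it is $k$-realizable and $L_D(g)\le\alpha$. Put $p_0=1$ and $p_{j+1}=p_j^2\min(\alpha,1/k)/48$.

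Suppose that $V_j$ is $j$-good with probability at least $p_j$, and that no suitable hypothesis equals $g_{V_j}$ with probability at least $p_j/4$. One of the following holds.

- With probability at least $p_j/2$, the class $V_j$ is $j$-good and its hypothesis is unsuitable. On this event, operation 1 or operation 2 retains $h^*$ with probability at least $\min(\alpha,1/k)$.
- With probability at least $p_j/2$, it is $j$-good and its hypothesis is suitable. Then $V,V'$ are both $j$-good and have different hypotheses with probability at least $p_j^2/8$. On this event, operation 3 retains $h^*$ with probability $1/2$.

Either way, $V_{j+1}$ is $(j+1)$-good with probability at least $p_{j+1}$. No class is $(d+1)$-good. Hence for some $j\le d$, a suitable hypothesis equals $g_{V_j}$ with probability at least $p_d/4$.

Put $\eta=p_d/(8(d+1))$. The rule $G$ picks $j\in\{0,\dots,d\}$ uniformly. It returns $g_{V_j}$ if this hypothesis is $k$-realizable and has empirical loss at most $2\alpha$ on a fresh sample, and returns $\bot$ otherwise. Choose the fresh sample large enough that the loss estimate errs by more than $\alpha$ with probability at most $\eta/4$. Both conclusions follow. ∎

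Split a sample $S$ into $M=\lfloor m/m_0\rfloor$ blocks $S_1,\dots,S_M$, and put

$$\pi_S(g)=\frac1M\sum_{j=1}^M\Pr[G(S_j)=g\mid S_j].$$

The summands are independent nonnegative vectors with mean $\pi$ and Euclidean norm at most one. Thus $\mathbb E\|\pi_S-\pi\|_2\le M^{-1/2}$, and changing one block changes this norm by at most $\sqrt2/M$. By McDiarmid's inequality, with probability at least $1-\beta$,

$$\|\pi_S-\pi\|_\infty\le\Delta:=\frac{1+\sqrt{\ln(1/\beta)}}{\sqrt M}=O(1/n_m).\tag{3}$$

Call such samples *typical*. We take $m$ large enough that $\Delta\le\eta/4$.

Let $w:\mathbb R\to[0,1]$ be nondecreasing, zero on $(-\infty,0]$, and one on $[1,\infty)$. Define

$$W_S(g)=w\big(4\pi_S(g)/\eta-2\big),\qquad Z_S=\alpha+\sum_gW_S(g).$$

For typical $S$, the weights are supported on $J=\{g:\pi(g)>\eta/4\}$, which has size at most $K:=4/\eta$. This holds for every population. If $D$ is realizable, then in addition some weight equals one, and every $g\in J$ has loss at most $3\alpha$.

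### A.4 Finite Littlestone Dimension $\Longrightarrow$ Stability

**Lemma A.5.** *If $T_m/n_m\to0$, every class of finite Littlestone dimension has a DD stable PAC learner.*

*Proof.* Fix $\alpha$ and apply Lemma A.4 with $k=1$. We omit the index $m$.

**The function $w$.** For $x\in[0,1]$, let

$$v(x)=\max\{|q-p|:(q,p)\in B,\ \min(q,p)\le x\}.$$

This function is nondecreasing. Scaling towards $(0,0)$ shows that $v(tx)\ge tv(x)$ for $t\in[0,1]$. In particular, $sx\le v(x)\le s$.

Put $x_0=0$ and $x_{j+1}=\min\{1,x_j+v(x_j)\}$. By induction, $j$ moves from $0$ cannot exceed $x_j$, so $x_T=1$. Let $w$ interpolate linearly between the values $w(j/T)=x_j$. We claim that

$$w(t+\varepsilon/T)-w(t)\le2\varepsilon\,v(w(t))\qquad(t\in\mathbb R,\ 0\le\varepsilon\le1/2).\tag{4}$$

Indeed, the slope on $[j/T,(j+1)/T]$ is at most $Tv(x_j)$. If this interval meets $[t,t+\varepsilon/T]$, then $t\ge(j-1/2)/T$. Hence $w(t)\ge x_j/2$, and $v(x_j)\le2v(w(t))$.

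**The rule.** Let

$$Q_S=\frac1{Z_S}\Big(\alpha\delta_\bot+\sum_gW_S(g)\delta_g\Big).$$

The rule samples from $Q_S$ and replaces $\bot$ by a fixed hypothesis. Its expected loss is at most $4\alpha+\beta$. By data processing, it suffices to find $P$ such that $(Q_S,P)\in\mathcal R$ for all typical $S$.

Put $\varepsilon=8\Delta T/\eta$, which tends to zero. For $g\in J$, let $a_g=w(4(\pi(g)-\Delta)/\eta-2)$, and let $Z=\alpha+\sum_{g\in J}a_g$. By (4), every typical sample satisfies $a_g\le W_S(g)\le a_g+2\varepsilon v(a_g)$. Therefore

$$l_g:=\frac{a_g}{Z+2\varepsilon Ks}\le Q_S(g)\le\frac{a_g+2\varepsilon v(a_g)}{Z}=:u_g.$$

Set $\omega=\alpha/(K(K+2))$. Using $sa_g\le v(a_g)$, we obtain for all large $m$, uniformly in $D$,

$$u_g-l_g\le\frac{4\varepsilon K}{\alpha^2}v(a_g)\le\omega v(a_g),\qquad l_g\ge\omega a_g,\qquad Q_S(\bot)\ge\omega K.\tag{5}$$

**The prior.** For each $g\in J$, fix a pair in $B$ attaining $v(a_g)$. If its first coordinate is the larger, set $P(g)=l_g$. Otherwise set $P(g)=u_g$. Put $P(\bot)=1-\sum_gP(g)$. These choices do not depend on $S$.

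Let $S$ be typical. Lowering the larger coordinate of a pair towards the smaller one keeps it in $B$. By (5), we can therefore find $(q_g,p_g)\in B$ with

$$\min(q_g,p_g)\le a_g,\qquad \omega(q_g-p_g)=Q_S(g)-P(g).$$

Let $Q_g=q_g\delta_g+(1-q_g)\delta_\bot$ and $P_g=p_g\delta_g+(1-p_g)\delta_\bot$. Then $(Q_g,P_g)\in\mathcal R$, and

$$R:=Q_S-\omega\sum_{g\in J}Q_g=P-\omega\sum_{g\in J}P_g.$$

This measure is nonnegative. Indeed, (5) gives $R(\bot)\ge Q_S(\bot)-\omega K\ge0$ and

$$R(g)=\min\{Q_S(g),P(g)\}-\omega\min(q_g,p_g)\ge l_g-\omega a_g\ge0.$$

Hence $P$ is a distribution, and $(Q_S,P)$ is a convex combination of the pairs $(Q_g,P_g)$ and a pair of equal distributions. It belongs to $\mathcal R$. ∎

### A.5 Finite Fractional Clique Dimension $\Longrightarrow$ Stability

**Lemma A.6.** *If $s_mn_m\to\infty$, every pure DP learnable class has a DD stable PAC learner.*

*Proof.* Take $\mu$ and $F$ from Fact 3.1(b). Given $\alpha$, choose $k$ such that $(1-\alpha)^k\le1/(2F(k))$, and put $C=2F(k)$. Let $\mathcal M$ be the set of distributions whose density relative to $\mu$ is at most $C$. It is convex and weakly compact in $L_2(\mu)$.

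Let $g$ be $k$-realizable, and let $\xi$ be a distribution on $X$. Labeling $k$ independent draws from $\xi$ by $g$ always gives a realizable sample. Therefore

$$\mathbb E_{h\sim\mu}\big(1-\xi\{h\ne g\}\big)^k\ge1/F(k).$$

It follows that the event $\{h:\xi\{h\ne g\}\le\alpha\}$ has $\mu$-probability at least $1/C$. Conditioning on it gives a member of $\mathcal M$ whose average disagreement with $g$ under $\xi$ is at most $\alpha$. The minimax theorem on finite subsets of $X$, followed by compactness, yields $\nu_g\in\mathcal M$ with

$$\Pr_{h\sim\nu_g}[h(x)\ne g(x)]\le\alpha\qquad\text{for every }x\in X.$$

By Fact 3.2, $\mathrm{LD}(H)<\infty$. Apply Lemma A.4 with these $\alpha$ and $k$, let $w(t)=t$ on $[0,1]$, and define

$$A(S)=\frac1{Z_S}\Big(\alpha\mu+\sum_gW_S(g)\nu_g\Big).$$

The expected loss is at most $5\alpha+\beta$. Define $P_D$ by the same formula with $\pi$ in place of $\pi_S$.

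For typical $S$, the two numerators have $\mu$-densities that are at least $\alpha$ and differ pointwise by at most $4CK\Delta/\eta$. Their ratio, and hence the ratio of their integrals, is $1+O(\Delta)$. Thus

$$\left|\frac{dA(S)}{dP_D}-1\right|=O(1/n_m),$$

uniformly in $D$. This is at most $s_m$ for large $m$, and Lemma 3.5(b) completes the proof. ∎

## B Proof of Theorem 2.2 (DI Classification)

If $\sigma_m\to1$, then $\rho=0$, so the cases are exclusive and exhaustive. The rule given for case 1 of Theorem 2.1 is DI stable with $\beta=0$. This proves case 1.

**Necessity.** Let $A$ be a DI stable PAC learner with priors $P_m$, and fix $\alpha,\gamma\in(0,1)$. For large $m$ and every realizable $D$, some sample satisfies both $(A(S),P_m)\in\mathcal R_m$ and $A(S)\{L_D\le\alpha\}\ge1-\gamma$. Hence

$$P_m\{L_D\le\alpha\}\ge\rho_m(\gamma).\tag{6}$$

If $\sigma_m\not\to1$, then for some $\gamma$ the right side is positive infinitely often. Fact 3.1(c) gives pure DP learnability.

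Given $k$ distinct concepts, choose a finite set $Y$ that separates them. Let each concept label the uniform distribution on $Y$, and take $\alpha<1/|Y|$. The $k$ events in (6) are disjoint. Thus $k\rho_m(\gamma)\le1$ for all large $m$, and $k\rho\le1$.

**Sufficiency.** Let $\mu$ be a prior, and let $E$ satisfy $\mu(E)>0$ and $\mu(E)\ge(1-\alpha)\rho_m(\alpha)$. Mixing a pair that attains $\rho_m(\alpha)$ with $(1,1)$ or $(0,0)$ gives $(q,\mu(E))\in B_m$ with $q\ge1-2\alpha$. By data processing, the posterior

$$q\,\mu(\cdot\mid E)+(1-q)\,\mu(\cdot\mid E^c)\tag{7}$$

is accepted with prior $\mu$. If $\mu(E)=1$, we use $\mu$ itself.

In case 3, let $\mu$ be uniform on $H$, and let $E$ consist of one empirical risk minimizer. Since $1/|H|\ge\rho>0$, the posterior (7) is available for large $m$. Its expected loss is at most $2\alpha+o(1)$.

In case 2, take $\mu,F$ from Fact 3.1(b), and choose $k$ with $F(k)(1-\alpha)^k\le\alpha$. Let $E$ be the set of hypotheses consistent with the first $k$ examples. If these examples are not realizable, output $\mu$. Otherwise $\mu(E)\ge1/F(k)$, and (7) is available for large $m$ because $\rho=0$. The expected mass that $\mu(\cdot\mid E)$ gives to $\{L_D>\alpha\}$ is at most $F(k)(1-\alpha)^k\le\alpha$. So the expected loss is at most $4\alpha$.

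Both rules are stable on every sample. ∎

## C Proof of Theorem 2.3 (A Continuum of Notions)

### C.1 Proof of Item 1

The tolerances $\{\mathrm{KL}\le f(m)\}$ have $\sigma_m=0$ and $\rho_m(\gamma)\le e^{-f(m)}$. The first two assertions follow from Theorem 2.2 and Lemma A.3.

Suppose $\lambda=o(f)$ and $\mathrm{LD}(H)<\infty$. With the notation of Section A.3, output a hypothesis $g$ with $\pi_S(g)\ge\eta/2$ if one exists, and a fixed $h_0$ otherwise. Applying (3) with failure probability $1/m$ shows that the expected loss is at most $3\alpha+o(1)$.

Put $t=2e^{-f(m)}$, and let $P_D$ be uniform on $\{h_0\}\cup\{g:\pi(g)\ge t\}$. For large $m$ this set has size at most $e^{f(m)}$. Stability can therefore fail only if some $g$ with $\pi(g)<t$ has $\pi_S(g)\ge\eta/2$. By the Chernoff bound, this has probability at most

$$\sum_{g:\pi(g)<t}\Big(\frac{2e\pi(g)}\eta\Big)^{\eta M/2}\le\frac{2e}\eta\Big(\frac{2et}\eta\Big)^{\eta M/2-1}=e^{-\Omega(mf(m))}.$$

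For large $m$ this is at most $e^{-m\lambda}=\beta$. ∎

### C.2 The Classes $H_\kappa$

We identify hypotheses with sets. For each odd prime $q$, put

$$N=N(q)=5+\lceil(\ln q)^{1-\kappa}\rceil.$$

Then $N\ge6$ and $(\ln q)^{1-\kappa}\le N\le7(\ln q)^{1-\kappa}$.

Let $X_q$ be the set of affine lines in $\mathbb F_q^N$ whose direction is one of

$$u_t=(1,t,\dots,t^{N-1}),\qquad t\in\mathbb F_q\setminus\{0\}.$$

An *axis of type $i$* is an affine line parallel to the coordinate vector $e_i$. For an axis $\ell$, let $h_\ell$ be the set of lines in $X_q$ that meet $\ell$. The domain is $\{x_0\}\sqcup\bigsqcup_qX_q$, where $x_0$ is an extra point. The class $H_\kappa$ consists of all the sets $h_\ell$.

The *pencil* $Y_a$ is the set of $q-1$ lines in $X_q$ through the point $a$. Thus $h_\ell$ is the disjoint union of the pencils $Y_a$ with $a\in\ell$. A *strip of type $i$* is a set $\{x+re_i:r\in\mathbb F_q\}$ with $x\in X_q$.

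For a nonempty set $Y$ contained in a concept, let $\mathrm{cl}(Y)$ be the intersection of all concepts containing it. Put $\mathrm{cl}(\emptyset)=\emptyset$.

**Lemma C.1.** *Let $\emptyset\ne Y\subseteq h_\ell$, where $\ell$ has type $i$. Then $\mathrm{cl}(Y)$ is a singleton, a pencil $Y_a$ with $a\in\ell$, a strip of type $i$, or $h_\ell$. Moreover, $\mathrm{LD}(H_\kappa)\le3$.*

*Proof.* Let $\ell=b+\mathbb F_qe_i$ and $\ell'=b'+\mathbb F_qe_j$ be distinct axes. A line of direction $u_t$ that meets them at $b+re_i$ and $b'+r'e_j$ satisfies

$$b'-b=re_i-r'e_j+yu_t$$

for some $y$. Delete coordinates $i$ and $j$. Since $N\ge6$, two consecutive coordinates remain.

If $b'-b$ vanishes on the remaining coordinates, then $y=0$, because $u_t$ has no zero entry. The axes then meet at a point $a$, and $h_\ell\cap h_{\ell'}=Y_a$.

Otherwise $y\ne0$, and two consecutive coordinates determine $t$ and $y$. If $i\ne j$, coordinate $i$ determines $r$, so there is only one common line. If $i=j$, the common lines have a single direction and are invariant under translation by $e_i$, so they form a strip of type $i$.

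Two distinct lines lie in at most one pencil or strip. Indeed, lines in a pencil are nonparallel and determine its center. Lines in a strip are parallel and determine its type, since no nonzero multiple of $u_t$ is supported on two coordinates.

Suppose now that $|\mathrm{cl}(Y)|\ge2$ and that $h_\ell$ is not the only concept containing $Y$. The intersections of $h_\ell$ with the other such concepts are pencils or strips sharing two lines, so they coincide. This proves the first assertion.

A chain of closed sets starting from $\emptyset$ has at most three strict increases. The online learner that predicts the closure of the positive examples therefore makes at most three mistakes. ∎

### C.3 The Upper Bound

**Lemma C.2.** *If $\lambda^\kappa=o(f)$, then $H_\kappa$ is $(f,\beta)$-learnable.*

*Proof.* Fix $\alpha$. For a family $\mathcal F$ of pairwise disjoint sets, let $\mu_{\mathcal F}$ be the distribution of the union obtained by including each member independently with probability $\alpha$. For $Y\in\mathcal F$, let $\mu_{\mathcal F}^Y$ be this distribution conditioned on including $Y$. Then $\mu^Y_{\mathcal F}\le\mu_{\mathcal F}/\alpha$, and each point outside $Y$ is included with probability at most $\alpha$.

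Within $X_q$ we use three kinds of families:

- $\mathcal S_0$, the singletons;
- $\mathcal S_i$, the strips of type $i$;
- $\mathcal F_{j,c}=\{Y_b:b_j=c\}$.

The members of $\mathcal F_{j,c}$ are disjoint because distinct points on a line of $X_q$ differ in every coordinate.

**The rule.** If $S$ is not realizable or has fewer than $\alpha m$ positive examples, output $\emptyset$. Otherwise let $Y$ be the closure of its positive examples, and put

$$A(S)=\begin{cases}\delta_Y&\text{if $Y$ is a concept},\\ \mu^Y_{\mathcal S_0}&\text{if $Y$ is a singleton},\\ \mu^Y_{\mathcal S_i}&\text{if $Y$ is a strip of type $i$},\\ \frac1N\sum_{j=1}^N\mu^Y_{\mathcal F_{j,a_j}}&\text{if }Y=Y_a.\end{cases}$$

Since $Y$ is contained in the target, negative examples contribute loss at most $\alpha$. Among $m+1$ realizable examples, at most three generate the closure of all the positive ones. By exchangeability, the expected positive mass outside the closure is at most $3/(m+1)$. Outputting $\emptyset$ on samples with few positives adds at most $2\alpha+o(1)$. The expected loss is thus at most $3\alpha+o(1)$.

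**The prior.** If $D$ has no positive examples, use $\delta_\emptyset$. Otherwise let $h_\ell$ be a target, where $\ell$ has type $i$ and fixed coordinates $c_j$ for $j\ne i$. For $a\in\ell$, let $d_a$ be the mass of $Y_a$ under $D$, and put

$$w_a=\frac1{2q}+\frac{d_a}{2\sum_{b\in\ell}d_b},\qquad P'=\frac1N\Big(\sum_{j\ne i}\mu_{\mathcal F_{j,c_j}}+\sum_{a\in\ell}w_a\mu_{\mathcal F_{i,a_i}}\Big).$$

Let $P_D$ be the uniform mixture of $\delta_\emptyset$, $\delta_{h_\ell}$, $\mu_{\mathcal S_0}$, $\mu_{\mathcal S_i}$ and $P'$. By Lemma C.1, the divergence is at most $\ln(5/\alpha)$ unless the rule uses a pencil $Y_a$ with $a\in\ell$. In that case, joint convexity gives

$$\mathrm{KL}(A(S)\Vert P_D)\le\ln\frac5\alpha+\frac1N\ln\frac1{w_a}.\tag{8}$$

Put $\Lambda=2(\lambda+1)/\alpha$ and assume $\alpha m\ge2$. The probability that some pencil $Y_a$ with $a\in\ell$ and $d_a<e^{-\Lambda}$ contains at least $\alpha m$ examples is at most

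$$\sum_{a:\,d_a<e^{-\Lambda}}2^md_a^{\alpha m}\le2^me^{-\Lambda(\alpha m-1)}\le\beta.$$

If $\lambda=\infty$, there are no such pencils. Outside this event, the last term of (8) is at most

$$1+\frac{\min(\ln q,\Lambda)}{(\ln q)^{1-\kappa}}\le1+\Lambda^\kappa.$$

The divergence is therefore $O_\alpha(1+\lambda^\kappa)$, which is at most $f(m)$ for large $m$. ∎

### C.4 The Lower Bound

For $a\in\mathbb F_q^N$, let $D_a$ put half its mass uniformly on $Y_a$ with label $1$. It puts the other half, with label $0$, uniformly on

$$X_q\setminus\bigcup_{\ell\ni a}h_\ell,$$

where the union is over the $N$ axes through $a$. This population is realizable.

**Lemma C.3.** *For all sufficiently large $q$, every hypothesis $g$ satisfies $L_{D_a}(g)\le1/16$ for at most a $q^{-1/2}$ fraction of the points $a$. In particular, $H_\kappa$ is not pure DP learnable.*

*Proof.* Let $\varphi_t(a)$ be the value of $g$ on the line through $a$ with direction $u_t$. Then $\varphi=\frac1{q-1}\sum_t\varphi_t$ is the density of $g$ on $Y_a$, and $\mathbb E_a\varphi$ is its density on $X_q$.

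The concepts $h_\ell$ with $\ell\ni a$ cover at most an $Nq^{2-N}\le1/8$ fraction of $X_q$. Thus $L_{D_a}(g)\le1/16$ implies $\varphi(a)\ge3/4$ and $\mathbb E\varphi\le1/4$.

The function $\varphi_t$ is invariant under translation by $u_t$, so its Fourier transform is supported on $u_t^\perp$. A nonzero frequency $\xi$ lies in fewer than $N$ of these subspaces, because $\xi\cdot u_t$ is a nonzero polynomial in $t$ of degree less than $N$. Cauchy–Schwarz and Parseval's identity give

$$\operatorname{Var}\varphi\le\frac N{(q-1)^2}\sum_t\operatorname{Var}\varphi_t\le\frac N{4(q-1)}.$$

By Chebyshev's inequality, the fraction in question is at most $N/(q-1)\le q^{-1/2}$. Averaging over any prior and letting $q\to\infty$ shows that Fact 3.1(c) fails. ∎

**Lemma C.4.** *If $H_\kappa$ is $(f,\beta)$-learnable, then $\lambda^\kappa=o(f)$.*

*Proof.* For $\kappa=0$ this is the assumption $f\to\infty$. Let $\kappa>0$, let $A$ be the learner, and fix $\tau\in(0,1)$. It suffices to show that, for all sufficiently large $m$,

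$$f(m)\ge\frac{(\lambda(m)/\tau)^\kappa}{1120}.\tag{9}$$

Since $f\to\infty$, we may assume that $\lambda/\tau$ exceeds a large absolute constant. If $\lambda$ is finite, Bertrand's postulate gives a prime $q$ with

$$\frac\lambda{20\tau}\le\ln q\le\frac\lambda{10\tau}.$$

If $\lambda=\infty$, take an arbitrarily large prime. In both cases, $\beta\le q^{-10\tau m}$.

For an axis $\ell$, let $D_\ell$ put half its mass uniformly on $h_\ell$ and half uniformly on $X_q\setminus h_\ell$, labeled by $h_\ell$. If $a\in\ell$, then $D_a\le qD_\ell$ pointwise. Write $\widetilde D=(1-\tau)\delta_{(x_0,0)}+\tau D$, and let $P_\ell$ be the prior of $\widetilde D_\ell$.

Draw $S\sim\widetilde D_a^m$. For large $m$, uniformly in $q$ and $a$, each of the following events has probability at most $1/4$.

1. More than $4\tau m$ examples differ from $(x_0,0)$. This follows from Markov's inequality.
2. At most $4\tau m$ examples differ from $(x_0,0)$, but $\mathrm{KL}(A(S)\Vert P_\ell)>f(m)$ for some axis $\ell\ni a$. On these samples $\widetilde D_a^m(S)\le q^{4\tau m}\widetilde D_\ell^m(S)$, so the probability is at most $Nq^{4\tau m}\beta\le q^{1-6\tau m}$.
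3. $A(S)\{L_{D_a}\le1/16\}<1/2$. This follows from the PAC guarantee and $L_{\widetilde D_a}\ge\tau L_{D_a}$.

For each $a$, choose a sample $S_a$ that avoids all three events. Now let $a$ be uniform in $\mathbb F_q^N$, and let $g\sim A(S_a)$.

The event $L_{D_a}(g)\le1/16$ has probability at least $1/2$ under the joint distribution. By Lemma C.3, it has probability at most $q^{-1/2}$ under the product of the marginals. Data processing gives

$$I(a;g)\ge\tfrac14\ln q-\ln2\ge\tfrac18\ln q.$$

Conditionally on the coordinates $a_{-i}$ other than $a_i$, the point $a$ is uniform on an axis $\ell$. Every posterior $A(S_a)$ on this axis has divergence at most $f(m)$ from $P_\ell$. Mutual information is at most the average divergence from any fixed distribution, so $I(a_i;g\mid a_{-i})\le f(m)$. Since the coordinates are independent,

$$I(a;g)=\sum_iI(a_i;g\mid a_{<i})\le\sum_iI(a_i;g\mid a_{-i})\le Nf(m).$$

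Hence $f(m)\ge(\ln q)/(8N)\ge(\ln q)^\kappa/56$. For finite $\lambda$ this proves (9). For $\lambda=\infty$ it contradicts the finiteness of $f(m)$. ∎

Section C.1 and Lemmas C.1–C.4 together prove Theorem 2.3.

## D Verification of Table 1

We apply Theorem 2.1 with $n_m=\sqrt m$, and Theorem 2.2.

**Rényi order at least one, $f\to\infty$.** Here $\sigma_m=0$. The pair $(1,e^{-f})$ is accepted, so $\rho=0$. The pair $(0,1/2)$ is eventually accepted, so $T_m\le2$.

**KL with a bounded $f$.** Again $\sigma_m=0$, and Pinsker's inequality gives $s_m\le\sqrt{f/2}$. For an integer $k$, put $y_j=j^2/(2k^2)$. For $0\le j<k$,

$$\mathrm{KL}(\mathrm{Ber}(y_j)\Vert\mathrm{Ber}(y_{j+1}))\le\frac{(y_{j+1}-y_j)^2}{y_{j+1}(1-y_{j+1})}\le\frac4{k^2}.$$

Thus $T_m\le2\lceil2/\sqrt f\rceil$. For constant $f=b$, closedness and $\mathrm{KL}(\mathrm{Ber}(1)\Vert\mathrm{Ber}(p))=\ln(1/p)$ give $\rho=e^{-b}$. For $f\to0$, Pinsker's inequality gives $\rho=1$.

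**Reverse KL.** We have $\sigma_m=1-e^{-f}\to1$.

**Symmetrized KL.** No move leaves $0$, so $\sigma_m=0$ and $T_m=\infty$. Every pair in $(0,1)^2$ is eventually accepted, so $s_m\to1$ and $\rho=0$.

**Two-way $(1,\delta)$-indistinguishability, $\delta\to0$.** Here $\sigma_m\le\delta$, $s_m\ge1/4$ and $\rho=1$. A move takes $x$ to at most $ex+\delta$. Conversely, for $x\le1/2$, the step from $x$ to $\min(1/2,ex+\delta)$ is a move. Hence $T_m=\Theta(\ln(1/\delta))$, with $T_m=\infty$ when $\delta=0$.
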